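# An iterative process with stored half-spaces for the multiple-set split feasibility problem: polylogarithmic complexity in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang and Xue studied the convergence, without a rate, of a relaxed CQ algorithm for the consistent multiple-set split feasibility problem in $\Re^N$. Even in the plane, their algorithm can need order $\varepsilon^{-2}$ iterations to reduce the constraint violation to $\varepsilon$. We rescale its weights, store one half-space per iteration, and add a projection onto the intersection of the stored half-spaces. If a solution exists, the iterates then converge along a path of finite length, and for each fixed $N$ the violation reaches $\varepsilon$ in a number of iterations polynomial in $\ln(1/\varepsilon)$. If the initial point is projected instead, the limit is the nearest solution and $O(\ln^N(1/\varepsilon))$ iterations suffice. For this second rule the exponent $N$ is best possible. No Slater condition, smoothness or error bound is assumed. The constants depend on $N$, and each iteration solves a quadratic program.

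**MSC:** 47J25; 90C25; 90C60

**Keywords:** multiple-set split feasibility problem; subgradient; outer approximation; iteration complexity

## 1 Introduction

Let $C_1,\dots,C_t\subseteq\Re^N$ and $Q_1,\dots,Q_r\subseteq\Re^M$ be nonempty closed convex sets, and let $A$ be an $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of
$$S=\Bigl\{x\in\bigcap_{i=1}^tC_i \Bigm| Ax\in\bigcap_{j=1}^rQ_j\Bigr\}.\tag{1.1}$$
Censor *et al.* [1] introduced it as a model for radiation therapy planning. For $t=r=1$, the standard method is Byrne's CQ algorithm [2]. When the sets are given by convex inequalities, relaxed methods [3, 4] replace them by half-spaces computed from subgradients.

Dang and Xue [5] proposed a relaxed method
$$x^{k+1}=x^k-t_kd^k,\qquad t_k\in(0,2),\tag{1.2}$$
whose direction $d^k$ contains a correction of Tseng's type [6]. Their Theorem 3.1 asserts convergence to a point of $S$ whenever $S\ne\emptyset$, and gives no rate. Later work treats convergence to the nearest solution [7] and more general models [8]. Linear rates have been obtained under linear regularity [9], and power rates under Hölder regularity [10]; see [11] for recent stochastic methods.

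Keeping old half-spaces is a classical idea. Projecting the current point onto their intersection goes back to Polyak [12], and underlies the level method [13] and the Polyak minorant method [14]. Projecting the initial point gives the outer approximation and shrinking projection methods [15, 16]. These are the closest predecessors of our algorithm. For general convex data, the standard bound for such methods is $O(\varepsilon^{-2})$ iterations, although level methods are much faster in experiments [13].

We combine stored half-spaces with a reweighted form of the direction in [5]. Under the same assumptions on the problem as in [5], and for fixed $N$, we prove the following.

- If (1.2) is followed by a projection onto the stored half-spaces, the iterates converge for every choice of $t_k\in[0,2]$, and their path has finite length. Violation $\varepsilon$ is reached in $O(\ln^{2N^2+2N+1}(1/\varepsilon))$ iterations.
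- If the initial point is projected, the iterates converge to the nearest solution. The worst-case iteration count has exact order $\ln^N(1/\varepsilon)$.

To our knowledge, these are the first polylogarithmic bounds for projection methods with stored half-spaces that hold for arbitrary convex data. The comparison is with projection methods. Volume-based methods, such as the ellipsoid method, need only $O(\ln(1/\varepsilon))$ iterations in fixed dimension when a ball containing a solution is supplied [17], and we do not improve that bound.

Section 2 collects three geometric facts. Section 3 presents the algorithm and proves the upper bounds. Section 4 gives lower-bound examples, and Section 5 concludes.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$. The projection $P_\Omega$ onto a nonempty closed convex set $\Omega\subseteq\Re^N$ satisfies, for all $x\in\Re^N$ and $v\in\Omega$,
$$\langle x-P_\Omega x,\,v-P_\Omega x\rangle\le0,\tag{2.1}$$
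$$\|P_\Omega x-v\|^2\le\|x-v\|^2-\|P_\Omega x-x\|^2.\tag{2.2}$$

The first lemma combines linear programming duality with Carathéodory's theorem.

**Lemma 2.1** [18] *If an inequality $\langle u,v\rangle\le a$ holds for all $v$ in a nonempty intersection of finitely many closed half-spaces of $\Re^N$, then it holds on the intersection of some $N$ or fewer of them.*

The second is the length bound for self-contracted curves, which need not be continuous. We state it for finite sequences; the diameter of the sequence below is at most $2\|x^k-x^p\|$.

**Lemma 2.2** [19, 20] *There is a constant $K_N\ge1$ with the following property. If $x^p,\dots,x^k\in\Re^N$ satisfy $\|x^{j+1}-x^l\|\le\|x^j-x^l\|$ whenever $p\le j<l\le k$, then*
$$\sum_{j=p}^{k-1}\|x^{j+1}-x^j\|\le K_N\|x^k-x^p\|.$$

At most $2N$ unit vectors in $\Re^N$ can have pairwise nonpositive inner products [21]. Compactness of the sphere turns this into the following statement.

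**Lemma 2.3** *There is $\delta_N>0$ such that, among any $2N+1$ unit vectors in $\Re^N$, two have inner product greater than $\delta_N$.*

## 3 Algorithm and its convergence

### 3.1 The relaxed CQ algorithm with stored half-spaces

As in [5], the nonempty sets are given by
$$C_i=\{x\mid c_i(x)\le0\},\qquad Q_j=\{y\mid q_j(y)\le0\},$$
where $c_i:\Re^N\to\Re$ and $q_j:\Re^M\to\Re$ are convex, and one subgradient of each can be computed at any point. We measure the violation by
$$\varphi(x)=\max\{0,\ c_1(x),\dots,c_t(x),\ q_1(Ax),\dots,q_r(Ax)\}.$$

At an iterate $x^k$, choose $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$. Put
$$c_i^k(x)=c_i(x^k)+\langle\xi_i^k,x-x^k\rangle,\qquad q_j^k(y)=q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle,$$
and let $C_i^k=\{c_i^k\le0\}$ and $Q_j^k=\{q_j^k\le0\}$.

**Algorithm 3.1** Choose $\alpha_i,\beta_j>0$ with $\sum_i\alpha_i=\sum_j\beta_j=1$, and $\gamma>0$ with $\theta:=\gamma\|A\|^2<1$. Take $x^0\in\Re^N$ and $\Omega_0=\Re^N$.

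If $\varphi(x^k)=0$, stop, and regard the sequence as constant from then on. Otherwise let $\Gamma_k$ be the largest of the numbers $\|\xi_i^k\|^2$ and $\|\eta_j^k\|^2$, and set
$$\alpha_i^k=\alpha_i\|\xi_i^k\|^2/\Gamma_k,\qquad\beta_j^k=\beta_j\|\eta_j^k\|^2/\Gamma_k.$$
Compute
$$F_k(x)=\sum_j\beta_j^kA^T(I-P_{Q_j^k})Ax,\qquad z^k=x^k-\gamma F_k(x^k),\tag{3.1}$$
$$y^k=z^k-\sum_i\alpha_i^k(I-P_{C_i^k})z^k,\qquad d^k=x^k-y^k+\gamma\bigl(F_k(y^k)-F_k(x^k)\bigr).\tag{3.2}$$
With $a_i=c_i^k(z^k)_+$ and $b_j=q_j^k(Ay^k)_+$, define
$$\ell_k(v)=\frac{\sum_i\alpha_ia_ic_i^k(v)+\gamma\sum_j\beta_jb_jq_j^k(Av)}{\sum_i\alpha_ia_i+\gamma\sum_j\beta_jb_j},\qquad\Omega_{k+1}=\Omega_k\cap\{\ell_k\le0\}.\tag{3.3}$$
Use one of the following rules throughout:
$$x^{k+1}=P_{\Omega_{k+1}}(x^k-t_kd^k),\quad t_k\in[0,2]\qquad\text{(relaxed rule)},\tag{3.4}$$
$$x^{k+1}=P_{\Omega_{k+1}}(x^0)\qquad\text{(anchored rule)}.\tag{3.5}$$

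A violated constraint has a nonzero subgradient, so $\Gamma_k>0$. When all the subgradients have equal norms, $d^k$ is exactly the direction of [5]. The proof of the next lemma shows that $d^k$ is normal to the stored half-space. It refines the basic estimate of [5], and the rescaled weights make $\kappa$ independent of the subgradient norms.

**Lemma 3.1** *There is $\kappa\in(0,1]$, depending only on the $\alpha_i$, the $\beta_j$, $\gamma$ and $\theta$, such that whenever $\varphi(x^k)>0$, the function $\ell_k$ is well defined and:*

(i) *$\ell_k\le\varphi$ on $\Re^N$, and $\ell_k(x^k)\ge\kappa\varphi(x^k)$;*

(ii) *$\|x^k-t_kd^k-v\|\le\|x^k-v\|$ whenever $\ell_k(v)\le0$ and $t_k\in[0,2]$.*

*Proof* We omit the index $k$ on vectors, on $F_k$ and on $\Gamma_k$. Let $\psi(v)$ and $W$ be the numerator and denominator in (3.3). Put $b_j'=q_j(Ax)_+$, $u=z-y$ and $e=F(x)-F(y)$. The formula for projection onto a half-space gives
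$$\Gamma u=\sum_i\alpha_ia_i\xi_i,\qquad\Gamma F(y)=\sum_j\beta_jb_jA^T\eta_j,\qquad\Gamma F(x)=\sum_j\beta_jb'_jA^T\eta_j.$$
Since $d=u+\gamma F(y)$, we have $\nabla\psi=\Gamma d$. By the Cauchy–Schwarz inequality, for any real numbers $s_j$,
$$\Gamma\|u\|^2\le\sum_i\alpha_ia_i^2,\qquad\Bigl\|\sum_j\beta_js_jA^T\eta_j\Bigr\|^2\le\Gamma\|A\|^2\sum_j\beta_js_j^2.\tag{3.6}$$
Direct calculation gives
$$\psi(y)=\sum_i\alpha_ia_i^2-\Gamma\|u\|^2+\gamma\sum_j\beta_jb_j^2,$$
$$\langle d,x-y\rangle=\|d\|^2+\gamma\langle e,x-y\rangle-\gamma^2\|e\|^2,$$
$$\Gamma\langle e,x-y\rangle=\sum_j\beta_j(b_j'-b_j)\bigl(q_j^k(Ax)-q_j^k(Ay)\bigr)\ge\sum_j\beta_j(b'_j-b_j)^2.$$
Hence $E:=\psi(x)=\psi(y)+\Gamma\langle d,x-y\rangle$ satisfies
$$E\ge\Gamma\|d\|^2+\Bigl(\sum_i\alpha_ia_i^2-\Gamma\|u\|^2\Bigr)+\gamma\sum_j\beta_jb_j^2+\gamma(1-\theta)\sum_j\beta_j(b'_j-b_j)^2,\tag{3.7}$$
and all four terms are nonnegative.

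From $u=d-\gamma F(y)$ and (3.6) we get $\Gamma\|u\|^2\le2\Gamma\|d\|^2+2\gamma\sum_j\beta_jb_j^2$. Thus (3.7) yields
$$\sum_i\alpha_ia_i^2\le2E,\qquad\gamma\sum_j\beta_jb_j^2\le E,\qquad\gamma\sum_j\beta_j(b'_j)^2\le\frac{2E}{1-\theta}.$$
Consequently $W\le(\sqrt2+\sqrt\gamma)\sqrt E$, and
$$q_j(Ax)\le\sqrt{\frac{2E}{\gamma\beta_j(1-\theta)}},\qquad c_i(x)\le a_i+\gamma\sqrt\Gamma\,\|F(x)\|\le\sqrt{\frac{2E}{\alpha_i}}+\sqrt{\frac{2E}{1-\theta}}.$$
So $\varphi(x)\le K\sqrt E$, where $K\ge1$ depends only on the stated parameters. In particular $E>0$, and therefore $W>0$.

The function $\ell_k$ is a convex combination of affine minorants of $\varphi$. Also $\ell_k(x)=E/W\ge\kappa\varphi(x)$ with $\kappa^{-1}=K(\sqrt2+\sqrt\gamma)$. This proves (i).

If $\psi(v)\le0$, then $\langle d,x-v\rangle\ge E/\Gamma\ge\|d\|^2$. Expanding $\|x-t_kd-v\|^2$ proves (ii). □

### 3.2 Convergence of the algorithm

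We first bound the length of a run on which the violation stays above $\varepsilon$. The idea is to construct, from a long run, many points that violate pairwise disjoint groups of stored inequalities. By Lemma 2.1, a single linear inequality valid on $\Omega_k$ can exclude at most $N$ of these points.

In Lemmas 3.2–3.4, fix $\varepsilon,R,G>0$ and suppose that $x^0,\dots,x^{n-1}$ have been generated and satisfy
$$\|x^k-x^0\|\le2R,\qquad\varepsilon<f_k:=\varphi(x^k)\le GR,\qquad\|\nabla\ell_k\|\le G.\tag{3.8}$$
Put $\Lambda=\ln(2+GR/\varepsilon)$. An *interval* means a nonempty set of consecutive indices in $\{0,\dots,n-1\}$.

Lemma 3.1 and $x^j\in\Omega_j$ give
$$\ell_i(x^j)\le f_j\ \text{ for all }i,j,\qquad\ell_i(x^i)\ge\kappa f_i,\qquad\ell_i(x^j)\le0\ \text{ for }j>i.\tag{3.9}$$
In particular,
$$\|x^{k+1}-x^k\|\ge\kappa f_k/G.\tag{3.10}$$

We define a measure of progress $h_k$ for each rule. For the relaxed rule, Lemma 3.1(ii) and (2.2) imply
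$$\|x^{j+1}-v\|\le\|x^j-v\|\qquad(v\in\Omega_k,\ j<k).\tag{3.11}$$
Set $h_k=\sum_{j<k}\|x^{j+1}-x^j\|$. Since $x^k\in\Omega_k$ for every $k$, Lemma 2.2 gives
$$\|x^k-x^p\|\le h_k-h_p\le K_N\|x^k-x^p\|\qquad(p\le k).\tag{3.12}$$
For the anchored rule, set $h_k=\|x^k-x^0\|^2$. Since $x^{k+1}\in\Omega_k$, (2.2) gives
$$h_{k+1}-h_k\ge\|x^{k+1}-x^k\|^2.\tag{3.13}$$

In both cases $h_k$ is strictly increasing. By (3.8) and (3.10), the ratio of any two positive differences $h_k-h_p$ is at most $K_N(2GR/(\kappa\varepsilon))^2$. For an interval $J$, write $\Delta(J)=h_{\max J}-h_{\min J}$.

**Lemma 3.2** *Let $J$ be an interval and $m\ge1$. There are a nonempty set $B\subseteq J$ and a set $\mathcal E\subseteq J$ such that*
$$|\mathcal E|\le\Bigl(1+\frac{2(N+1)(m+2)}{\kappa}\Bigr)^{N+1},\qquad\frac1{|B|}\sum_{j\in B}\frac{\ell_i(x^j)}{f_j}\le-m\quad(i\in J\setminus\mathcal E).$$

*Proof* Consider the vectors $X_j=(x^j,1)/f_j\in\Re^{N+1}$, $j\in J$. As in Auerbach's lemma, choose among them a basis $(X_j)_{j\in B}$ of their span with maximal volume. By Cramer's rule, each $X_j$, $j\in J$, has coordinates in $[-1,1]$ in this basis.

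Let $Y_i=(\ell_i(x^j)/f_j)_{j\in B}$. The quantity $\ell_i(x^j)/f_j$ is a linear function of $X_j$. Hence, for $i<i'$ in $J$, (3.9) gives
$$\|Y_{i'}-Y_i\|_1\ge\frac{\ell_{i'}(x^{i'})-\ell_i(x^{i'})}{f_{i'}}\ge\kappa.$$

Let $\mathcal E$ consist of those $i\in J$ for which the coordinates of $Y_i$ have mean greater than $-m$. Every coordinate is at most $1$, so $\|Y_i\|_1\le|B|(m+2)$ for $i\in\mathcal E$. The open $\|\cdot\|_1$-balls of radius $\kappa/2$ about these vectors are disjoint. Comparing volumes in dimension $|B|\le N+1$ bounds $|\mathcal E|$. □

**Lemma 3.3** *Let $m\ge2$ be an integer. There is $C_*\ge1$, depending only on $N$, $\kappa$ and $m$, such that every interval $J$ can be partitioned into at most $C_*\Lambda$ intervals with the following property.*

*For each part $J'$ with at least two elements, there are an index $p\in J$ with $p<\min J'$, a set $\mathcal E\subseteq J\setminus J'$, and numbers $\omega_j\ge0$, $j\in J$, such that*
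$$w=1+\sum_{j\in J}\omega_j,\qquad v=\frac1w\Bigl(x^p+\sum_{j\in J}\omega_jx^j\Bigr)$$
*satisfy:*

(a) *$\ell_i(v)\le0$ for all $i\le\max J'$ with $i\notin\mathcal E$;*

(b) *$\sum_j\omega_j|h_j-h_k|\le\frac4m(h_k-h_p)$ for all $k\in J'$;*

(c) *$w\,\Delta(J')\le\frac1m(h_k-h_p)$ for all $k\in J'$.*

*Proof* Make $\min J$ a part by itself. For the other $k\in J$, define
$$\sigma(k)=\max_{j\in J,\ j\le k}\frac{h_k-h_j}{f_j}>0,\qquad\mu(k)=\min_{j\in J,\ j\le k}f_j.$$
The function $\sigma$ is nondecreasing and $\mu$ is nonincreasing. Divide these indices into maximal blocks on which both $\lfloor\log_2\sigma\rfloor$ and $\lfloor\log_2\mu\rfloor$ are constant. The ratio of two values of $\mu$ is at most $GR/\varepsilon$, and that of two values of $\sigma$ is at most $4K_N\kappa^{-2}(GR/\varepsilon)^3$. By monotonicity, the number of blocks is at most $\Lambda$ times a constant depending on $N$ and $\kappa$.

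Fix a block $[k_1,k_2]$, and put $\sigma=\sigma(k_1)$, $\mu=\mu(k_1)$ and $\hat J=[\min J,k_2]$. Choose $p\in J$, $p<k_1$, with $h_{k_1}-h_p=\sigma f_p$. Then
$$f_p\ge\mu,\qquad f_j\ge\mu/2\quad(j\in\hat J),\qquad h_{k_2}-h_{k_1}\le2\sigma\mu.\tag{3.14}$$
For the last inequality, take $j\in J$, $j\le k_1$, with $f_j=\mu$, and use $(h_{k_2}-h_j)/f_j\le\sigma(k_2)\le2\sigma$.

It follows that
$$|h_j-h_k|\le4\sigma f_j\qquad(j\in\hat J,\ k_1\le k\le k_2).\tag{3.15}$$
Indeed, for $j\le k$ this follows from $\sigma(k)\le2\sigma$, and for $j>k$ it follows from (3.14).

Apply Lemma 3.2 to $\hat J$, obtaining $B$ and $\mathcal E$. Set $\omega_j=f_p/(m|B|f_j)$ for $j\in B$, and $\omega_j=0$ otherwise. If $i\in\hat J\setminus\mathcal E$, then
$$w\,\ell_i(v)=\ell_i(x^p)+\frac{f_p}{m|B|}\sum_{j\in B}\frac{\ell_i(x^j)}{f_j}\le f_p-f_p=0.$$
If $i<\min J$, then $\ell_i(v)\le0$ because $v$ is a convex combination of later iterates. This gives (a) for every subinterval of the block. Inequality (3.15) gives (b), since $\sigma f_p\le h_k-h_p$ on the block.

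Finally, (3.14) implies $w\le1+2f_p/(m\mu)\le2f_p/\mu$. It also allows us to divide the block into at most $4m+1$ intervals with $\Delta\le\sigma\mu/(2m)$, and each of these satisfies (c). Now make each element of $\mathcal E$ in the block a separate part. This adds at most $2|\mathcal E|$ parts, and leaves all the other parts of the block disjoint from $\mathcal E$. □

Define
$$\nu=\begin{cases}2N^2+2N+1&\text{for the relaxed rule},\\ N&\text{for the anchored rule}.\end{cases}$$

**Lemma 3.4** *Under (3.8), $n\le C\Lambda^\nu$, where $C$ depends only on $N$ and $\kappa$.*

*Proof* Fix an integer $m\ge\max\{5,\,5K_N/\delta_N\}$, and suppose that $n>(C_*\Lambda)^\nu$. Starting from $J_0=\{0,\dots,n-1\}$, apply Lemma 3.3 repeatedly, each time choosing a largest part. This gives intervals
$$J_0\supset J_1\supset\dots\supset J_\nu,$$
each with at least two elements. Let $p_s,\mathcal E_s,w_s,v_s$ be the data attached to $J_s$, for $1\le s\le\nu$.

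Put $k=\max J_\nu$, $v_{\nu+1}=x^{k-1}$ and $\mathcal E_{\nu+1}=\{k-1\}$. The sets $\mathcal E_1,\dots,\mathcal E_{\nu+1}$ are pairwise disjoint, because $\mathcal E_s\subseteq J_{s-1}\setminus J_s$ for $s\le\nu$, and $k-1\in J_\nu$. Each $v_s$ satisfies all the inequalities $\ell_i\le0$ with $i<k$ and $i\notin\mathcal E_s$. Lemma 2.1 therefore gives:

($*$) *A linear inequality valid on $\Omega_k$ fails at $v_s$ for at most $N$ values of $s$.*

*Anchored rule.* By (2.1), the affine function $a(v)=2\langle x^k-x^0,x^k-v\rangle$ is nonpositive on $\Omega_k$. For every $j$,
$$a(x^j)=h_k-h_j+\|x^k-x^j\|^2\ge h_k-h_j.$$
Thus $a(v_{N+1})>0$. For $s\le N$, Lemma 3.3(b) gives
$$w_s\,a(v_s)\ge(1-4/m)(h_k-h_{p_s})>0.$$
The inequality $a\le0$ fails for $N+1$ values of $s$, contrary to ($*$).

*Relaxed rule.* For $s\le\nu$, write $x^{p_s}-x^k=D_su_s$ with $D_s>0$ and $\|u_s\|=1$. Lemma 3.3(b) and (3.12) give
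$$\|w_s(v_s-x^k)-D_su_s\|\le4K_ND_s/m.\tag{3.16}$$
If $s<s'\le\nu$, then $p_{s'}$ and $k$ both belong to $J_s$. Lemma 3.3(c) and (3.12) give
$$w_sD_{s'}\le w_s\Delta(J_s)\le K_ND_s/m.\tag{3.17}$$
By (3.11), every $v\in\Omega_k$ is at least as close to $x^k$ as to $x^{p_{s'}}$. Equivalently,
$$\langle u_{s'},v-x^k\rangle\le D_{s'}/2.\tag{3.18}$$

Join $s<s'$ by an edge if (3.18) fails at $v_s$. By ($*$), each $s'$ has at most $N$ smaller neighbors. Coloring the indices in increasing order therefore gives a proper coloring with $N+1$ colors. Since $\nu>2N(N+1)$, some color class has at least $2N+1$ elements.

For $s<s'$ in that class, (3.16)–(3.18) yield
$$\langle u_s,u_{s'}\rangle\le\frac{4K_N}{m}+\frac{K_N}{2m}\le\delta_N.$$
This contradicts Lemma 2.3.

In both cases we may take $C=C_*^\nu$. □

We can now state the main result.

**Theorem 3.1** *Suppose that $S\ne\emptyset$ and $x^0\notin S$. Let $z=P_S(x^0)$ and $R=\|x^0-z\|$. Let $G$ be a common Lipschitz constant of the functions $c_i$ and $q_j\circ A$ on the ball with center $z$ and radius $2R$. Then Algorithm 3.1 is well defined, and its iterates converge to a point $x^*\in S$. Moreover:*

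(i) *Under the relaxed rule, with arbitrary $t_k\in[0,2]$,*
$$\sum_k\|x^{k+1}-x^k\|\le2K_NR,\qquad\sum_k\varphi(x^k)\le2K_NGR/\kappa.$$

(ii) *Under the anchored rule, $x^*=z$ and $\sum_k\varphi(x^k)^2\le(GR/\kappa)^2$.*

(iii) *There is $C$, depending only on $N$ and $\kappa$, such that for every $\varepsilon>0$ we have $\varphi(x^k)\le\varepsilon$ for some*
$$k\le C\ln^\nu\Bigl(2+\frac{GR}{\varepsilon}\Bigr).$$
*Here $\nu=2N^2+2N+1$ for the relaxed rule and $\nu=N$ for the anchored rule. For every $k$,*
$$\min_{j\le k}\varphi(x^j)\le3GR\exp\bigl(-(k/C)^{1/\nu}\bigr).\tag{3.19}$$

*Proof* By Lemma 3.1(i), $S\subseteq\Omega_k$ for all $k$, so the projections exist. We have $\|x^k-z\|\le R$, by (3.11) for the relaxed rule and by (2.2) for the anchored rule. Therefore $\|x^k-x^0\|\le2R$ and $\varphi(x^k)\le GR$. The vectors $\xi_i^k$ and $A^T\eta_j^k$ are subgradients of $c_i$ and $q_j\circ A$ at $x^k$, so $\|\nabla\ell_k\|\le G$. Thus (3.8) holds on every initial run on which $\varphi>\varepsilon$.

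For the relaxed rule, (3.12) and (3.10) give the bounds in (i). The iterates form a Cauchy sequence, and their limit satisfies $\varphi(x^*)=0$.

For the anchored rule, $h_k\le R^2$ because $z\in\Omega_k$. Summing (3.13) and using (3.10) gives the bound in (ii). Every cluster point then belongs to $S$ and lies within distance $R$ of $x^0$, so it equals $z$.

The iteration bound in (iii) is Lemma 3.4. To obtain (3.19), suppose that $e_k=\min_{j\le k}\varphi(x^j)$ is positive, and let $\varepsilon\uparrow e_k$. Since $e_k\le GR$, we get $k\le C\ln^\nu(3GR/e_k)$, which is (3.19). □

**Corollary 3.1** *In the setting of Theorem 3.1, suppose also that $\operatorname{dist}(x,S)\le D\varphi(x)^\tau$ whenever $\|x-z\|\le R$, for some $D,\tau>0$. Then there are $c',C'>0$ such that*
$$\|x^k-x^*\|\le C'\exp(-c'k^{1/\nu})\qquad(k\ge0).$$
*This applies to every consistent problem with semialgebraic $c_i$ and $q_j$.*

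*Proof* Let $j\le k$. For the relaxed rule, apply (3.11) with $v=P_S(x^j)$ to get $\|x^k-x^*\|\le2\operatorname{dist}(x^j,S)$. For the anchored rule,
$$\|x^k-z\|^2\le R^2-h_k\le R^2-h_j\le2R\bigl(R-\sqrt{h_j}\bigr)\le2R\operatorname{dist}(x^j,S).$$
Choose $j$ attaining the minimum in (3.19). For semialgebraic data, the assumed error bound is the Łojasiewicz inequality [22] for the continuous semialgebraic functions $\varphi$ and $\operatorname{dist}(\cdot,S)$, which have the same zeros on a compact ball. □

**Remark 3.1** The algorithm uses none of $R$, $G$, $\varepsilon$, $D$ or $\tau$. Its extra cost is a strictly convex quadratic program with $k+1$ linear constraints. For fixed $N$, this can be solved in a number of arithmetic operations polynomial in $k$, by inspecting all sets of at most $N$ active constraints. The total arithmetic work is therefore also polylogarithmic in $1/\varepsilon$.

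**Remark 3.2** Theorem 3.1 of [5], as printed, needs a further condition on $t_k$. With the single nontrivial constraint $|x|\le0$ in $\Re$, iteration (1.2) becomes $x^{k+1}=(1-t_k)x^k$. For $x^0=1$ and $t_k=2^{-k-1}$, its limit is not a solution. Rule (3.4) needs no such condition.

## 4 Examples

The examples are analyzed exactly. In both, $r=1$ and $q_1\equiv-1$, so $F_k=0$.

**Example 4.1** (The original iteration is slow in the plane.) Apply the algorithm of [5] with $t=2$, $\alpha_1=\alpha_2=1/2$, $x^0=(1,0)$ and any $t_k\in(0,2)$. Its direction is $d^k=x^k-\frac12(P_{C_1^k}x^k+P_{C_2^k}x^k)$.

First take $c_{1,2}(x)=2\varepsilon x_1\pm x_2$, where $0<\varepsilon<1/4$. Then $R=1$, and we may take $G=2$. By symmetry $x^k=(s_k,0)$, and
$$s_{k+1}=\Bigl(1-\frac{4t_k\varepsilon^2}{1+4\varepsilon^2}\Bigr)s_k\ge(1-8\varepsilon^2)s_k.$$
Hence $\varphi(x^k)=2\varepsilon s_k>\varepsilon$ for all $k<1/(16\varepsilon^2)$.

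Next take $c_{1,2}(x)=x_1^2\pm x_2$, so that $S=\{0\}$. Now $x^k=(s_k,0)$ with
$$s_k\ge s_{k+1}=s_k-\frac{2t_ks_k^3}{1+4s_k^2}\ge\frac{s_k}{1+4s_k^2}.$$
Thus $s_{k+1}^{-2}\le s_k^{-2}+24$, and $\operatorname{dist}(x^k,S)\ge(1+24k)^{-1/2}$.

So neither Theorem 3.1(iii) nor Corollary 3.1 holds for the algorithm of [5], whatever relaxation parameters in $(0,2)$ are used.

**Example 4.2** (The exponent $N$ cannot be lowered.) Use the anchored rule, or the relaxed rule with all $t_k\in[0,1]$. We construct a problem on which the iterates count in base $b+1$, where $b\ge1$ is an integer. The nesting is in the spirit of the deformed products used for the simplex method [23].

For $y\in\Re^N$, put $y_{<s}=(y_1,\dots,y_{s-1})$ and $u_s(y)=y_s-b\|y_{<s}\|^2$. Define $B_s=b+b\sum_{i<s}B_i^2$, and let $B=B_N$ and $\vartheta=4^{-b}/B$. For $1\le s\le N$, $a\in\{0,\dots,B\}^{s-1}$ and $l\in\{1,\dots,b\}$, define the affine function
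$$g_{s,a,l}(y)=l+b\bigl(2\langle a,y_{<s}\rangle-\|a\|^2\bigr)-y_s=l-u_s(y)-b\|y_{<s}-a\|^2.$$
Take $t=1$, $x^0=0$ and
$$c_1(y)=\max_{s,a,l}\ \vartheta^{N-s}4^{-l}g_{s,a,l}(y).\tag{4.1}$$

Let $n=(b+1)^N-1$. We prove by induction that, for $0\le k\le n$:

1. each stored inequality has the form $g_{s,a,l}\le0$, with $a=x^i_{<s}$ for some $i<k$;
2. $x^k$ is an integer vector, and is the coordinatewise least nonnegative point of $\Omega_k$;
3. $u_s(x^k)\le b$ for all $s$, and $u_1(x^k)_+,\dots,u_N(x^k)_+$ are the base-$(b+1)$ digits of $k$, the most significant first.

These statements hold for $k=0$. Suppose they hold up to some $k<n$. Then $x^0\le\dots\le x^k$ coordinatewise, and $x_i^k\le B_i$ for all $i$.

*The new inequality.* Let $s$ be the largest index with $u_s(x^k)<b$, and evaluate the terms of (4.1) at $x^k$. Terms with first index greater than $s$ are nonpositive. Among those with first index $s$, the unique largest has $a=x^k_{<s}$ and $l=u_s(x^k)_++1$, and its value is at least $\vartheta^{N-s}4^{-b}$. Terms with smaller first index are at most $\vartheta^{N-s+1}B/4$, which is strictly less. So $c_1$ is affine near $x^k$, and the algorithm stores $g:=g_{s,a,l}\le0$.

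*The new least point.* Each stored inequality bounds one coordinate from below by a nondecreasing affine function of the preceding coordinates. Define $p_1,\dots,p_N$ successively as the maximum of zero and these lower bounds. Then $p$ is the least nonnegative point of $\Omega_{k+1}$, it is an integer vector, and $p\ge x^k$.

We have $p_{<s}=x^k_{<s}$ and $p_s=x^k_s+g(x^k)>x^k_s$, so $u_s(p)=l$. For $s'>s$, the vector $p_{<s'}$ differs in coordinate $s$ from the integer vector $a'$ of every stored $g_{s',a',l'}$. Hence $l'-b\|p_{<s'}-a'\|^2\le0$ for each of them, and so $u_{s'}(p)\le0$. Thus $p$ has the digits of $k+1$.

*The projection.* Every $y\in\Omega_{k+1}$ satisfies $y_i\ge p_i$ whenever $p_i>0$. This follows by induction on $i$: the inequality determining $p_i$ has $0\le a'\le p_{<i}$, so it involves only those earlier coordinates at which $p$ is positive.

Let $w$ be the point being projected. Then $w\le p$, and $w_i=0$ whenever $p_i=0$. This is clear for $w=x^0$. For $w=x^k-t_kd^k$, it follows from $0\le t_k\le1$, $a=x^k_{<s}$ and
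$$d^k=\frac{g(x^k)}{1+4b^2\|a\|^2}\,(2ba,-1,0,\dots,0).$$
Therefore $\langle p-w,y-p\rangle\ge0$ for all $y\in\Omega_{k+1}$, and $x^{k+1}=p$. This completes the induction.

All digits of $n$ equal $b$, so $c_1(x^n)\le0$ and the problem is consistent. For $k<n$,
$$\varphi(x^k)>\varepsilon:=\tfrac12\vartheta^{N-1}4^{-b}.$$
Moreover $1\le R\le\sqrt N B$, and we may take $G=1+2b\sqrt NB$. For fixed $N$, the number $B$ is a polynomial in $b$, so $\Lambda=\ln(2+GR/\varepsilon)=Nb\ln4+O(\ln b)$. The number of iterations needed is therefore
$$(b+1)^N-1=(1+o(1))\Bigl(\frac{\Lambda}{N\ln4}\Bigr)^N\qquad(b\to\infty).$$
For the anchored rule, this matches Theorem 3.1(iii) up to a factor independent of $b$.

## 5 Conclusion

Rescaling the weights and projecting onto stored half-spaces gives the process of Dang and Xue a polylogarithmic iteration bound in every fixed dimension, with no added assumption on the problem. For the anchored rule, the worst-case order is exactly $\ln^N(GR/\varepsilon)$. For the relaxed rule with $t_k\in[0,1]$, the best exponent lies between $N$ and $2N^2+2N+1$, and we have not determined it. Our constants grow rapidly with $N$, so the results concern high accuracy in fixed dimension.
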